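\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hg}{\hat g}
\newcommand{\sone}{\sigma_{\mathrm{1D}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Law}{Law}
\allowdisplaybreaks

\title{Parameter-Free Stochastic Gradient Langevin Sampling\\ with a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to sample from a log-concave density using noisy gradients of its potential.
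The Langevin algorithm does this, but its best step size depends on the spread of the target and the regularity of the potential, which are usually unknown.
The known guarantees for matching this step size automatically concern idealized dynamics that have access to the law of the iterates.
We give BALSA (Betting Algorithm with Laplace noise for SAmpling), which follows a single trajectory at a cost of $O(d)$ operations per gradient.
Up to logarithmic factors, it matches the Kullback--Leibler guarantee of the tuned Langevin algorithm for Lipschitz and for smooth potentials simultaneously.
It needs a bound on the directional variance of the gradient noise and no information about the target.
\end{abstract}

\section{Introduction}

This paper is about drawing a sample from a density $\pi\propto e^{-V}$ on $\R^d$, where $V$ is convex and can be accessed only through unbiased estimates of its gradient.
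Our sampler is a relative of stochastic gradient Langevin dynamics (SGLD) in which \emph{the step size is set by betting}.

The usual SGLD~\citep{WT11} starts at $x_0=0$ and iterates $x_{t+1}=x_t-h\hg_t+\sqrt{2h}\,N_t$, where $\hg_t$ estimates $\nabla V(x_t)$ with variance $\sigma^2$ and $N_t$ is standard Gaussian.
Let $R^2=\E_{U\sim\pi}\|U\|^2$.
Let $\Gamma^2=G^2+\sigma^2$ and $L=0$ if $V$ is $G$-Lipschitz, and let $\Gamma^2=Ld+\sigma^2$ if $V$ is $L$-smooth.
The analysis of \citet{DMM19} shows that, for $h\lesssim1/L$, a random one of $T$ iterates has Kullback--Leibler (KL) divergence $O(\frac{R^2}{hT}+h\Gamma^2)$ from $\pi$.
The best $h$ gives
\begin{equation}\label{eq:tuned}
O\left(\frac{R\,\Gamma}{\sqrt T}+\frac{LR^2}{T}\right),
\end{equation}
but it depends on $R$, $\Gamma$ and $L$.
Comparing several runs is harder than in optimization, because the objective contains the entropy of the output, which a run does not reveal.

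\citet{SN23} proposed to remove the step size from sampling algorithms by coin betting, and \citet{SN25} recovered tuned rates up to logarithms with an adaptive schedule.
Both analyses treat updates that depend on the \emph{law} of the iterates, which an implementation must replace by a particle approximation.
To our knowledge, it has remained open whether a tuning-free algorithm that sees only its own $T$ gradients can attain \eqref{eq:tuned} up to logarithms.
The difficulty is that a step size learned from a trajectory is correlated with that trajectory, so the standard entropy estimates no longer apply.

We show that such an algorithm exists.
The idea comes from the locally private optimizer BANCO of \citet{JO19b}: a gambler can bet on gradients to which unbounded Laplace noise has been added, provided its wealth is accounted for in expectation.
For BANCO that noise is a cost imposed by privacy.
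Here we add it on purpose and calibrate it to the gambler's potential, so that its expected cost, $d$ per round, cancels exactly against a term in the entropy that it creates.
Section~\ref{sec:setting} sets up the problem, Section~\ref{sec:main} contains the algorithm and the proofs, and Section~\ref{sec:future} lists what remains open.

\medskip\noindent\textbf{Related work.}~~
Coin betting as a way to remove learning rates is due to \citet{OP16}, and its noisy form to \citet{JO19a,JO19b}.
The coin samplers of \citet{SN23} and \citet{SMN23} are deterministic interacting particle systems.
The convergence result of the former holds in the population limit and under an additional technical condition.
The closest work is \citet{SN25}, who carry the schedule of \citet{IHC23} to Wasserstein space.
Their framework covers more objectives and initial laws than ours, but their step sizes are built from Wasserstein distances and gradient moments of the laws of the iterates.
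Other adaptive samplers~\citep{LCCC16,BL24,LLW25} do follow one trajectory, but we know of no bound like \eqref{eq:tuned} for them.
Proximal samplers~\citep{FYC23} depend on the accuracy more favorably than \eqref{eq:tuned}, with a step size set from known regularity constants.

Our algorithm can be viewed as a mirror Langevin method~\citep{ZPFP20}.
The use of optimal transport to analyze such methods follows \citet{DMM19}, \citet{CE17} and \citet{AC21}; the last of these assumes that a diffusion is simulated exactly in each round.
We avoid that assumption through the Stein identity of the Laplace distribution, whose one-dimensional form is in \citet{PR14}.
From online learning we borrow the hyperbolic potential~\citep{GHS20}, shrinkage by the squared gradient~\citep{JC22}, and restarts on a budget of squared gradients~\citep{SM12}.
The new ingredients are an entropy inequality for one Laplace step and a KL bound that remains valid under data-dependent stopping.

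\section{Problem Definition and Preliminaries}
\label{sec:setting}

All norms are Euclidean, and $O(\cdot)$ hides only absolute constants.
We identify absolutely continuous laws with their densities.

\paragraph{Log-concave sampling.}
Let $V:\R^d\to\R$ be convex, normalized so that $\pi=e^{-V}$ is a probability density.
The starting point is taken to be the origin, and $R^2=\E_{U\sim\pi}\|U\|^2$.
A query at $x$ returns $\hg=\nabla V(x)+\xi$.
Our query points have densities, so $V$ is almost surely differentiable at them.
The goal is to output $\hat x$ with $\KL(\Law(\hat x)\|\pi)$ small.
The sampler injects the following noise.

\begin{defn}[Multivariate Laplace noise]
For $A\succ0$, $\Lap(A)$ is the law of $\sqrt{2\tau}\,A^{1/2}N$, where $N\sim\mathcal N(0,I)$ and $\tau$ is an independent exponential variable with mean one.
\end{defn}

\paragraph{Assumptions.}
Conditionally on the past and on the query point, the oracle noise satisfies
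\begin{equation}\label{eq:noise}
\E\,\xi=0,\qquad \E\|\xi\|^2\le\sigma^2,\qquad \E\la\xi,u\ra^2\le\sone^2\|u\|^2\quad\text{for all }u .
\end{equation}
One can always take $\sone\le\sigma$.
The algorithm receives $T\ge1$ and an initial stake $\beta_0>0$.
For numbers $G,L\ge0$, which it does not receive, put
\[
\Gamma=\sqrt{G^2+Ld+\sigma^2},\qquad
M=R\Gamma\sqrt T+LR^2+\frac R{\beta_0},\qquad
\lambda=\ln\Big(eT+M+\frac{\beta_0M}{R}\Big).
\]
Let $r=c_0\lambda^2R$, where $c_0\ge6$ is an absolute constant fixed in the proof.
We assume \emph{one} of the following.
\begin{itemize}
\item[(A)] $\|g-g'\|\le G+L\|x-x'\|$ for all $x,x'$ and all $g\in\partial V(x)$, $g'\in\partial V(x')$.
\item[(B)] $L=0$, and all subgradients of $V$ on the ball $\{\|x\|\le r\}$ have norm at most $G$.
\end{itemize}
Condition (A) covers Lipschitz potentials, smooth potentials, their sums, and potentials with a H\"older gradient.
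Condition (B) restricts $V$ only on a ball.

\paragraph{Known facts.}
We use two results on log-concave measures and optimal transport.
\begin{itemize}
\item[(F1)] $\pi(\|u\|>tR)\le e^{1-t}$ for $t>1$ \citep[Lemma 5.17]{LV07}.
\item[(F2)] If $f$ and $f'$ are probability densities with finite second moments, there is a convex $\varphi$ such that $\nabla\varphi$ pushes $f$ to $f'$.
Moreover, $f(z)=f'(\nabla\varphi(z))\det\nabla^2\varphi(z)$ for $f$-almost every $z$.
Here $\nabla^2\varphi$ is the density of the absolutely continuous part of the distributional Hessian, which is a positive semidefinite matrix-valued measure.
These are the theorems of Brenier and McCann; see \citet[Theorems 2.12 and 4.8]{V03}.
\end{itemize}

\section{Parameter-free Sampling with Laplace Noise}
\label{sec:main}

BALSA keeps a vector $y$ of accumulated negative gradients, multiplied by a stake $\beta$ and perturbed by Laplace noise.
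Its betting potential, with initial wealth $w=2d\sqrt T$, is
\[
\Phi(y)=w\cosh\|y\| .
\]
Writing $s=\|y\|$ and $P=yy^\top/s^2$, we have
\[
\nabla\Phi(y)=w\,\frac{\sinh s}{s}\,y,\qquad
H(y):=\nabla^2\Phi(y)=w\cosh s\cdot P+w\,\frac{\sinh s}{s}\,(I-P),
\]
with $H(0)=wI$.
Thus $\nabla\Phi$ is a diffeomorphism of $\R^d$, and $H(y)^{-1/2}$ can be applied in time $O(d)$.
The exponential growth of $\Phi$ adapts to $R$, and halving the stake adapts to the size of the gradients.
Algorithm~\ref{alg} gives the details.
Points kept before a restart stay in the list.

\begin{algorithm}[t]
\caption{Betting Algorithm with Laplace noise for SAmpling (BALSA)}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $y=0$, $v=0$, $\beta=\beta_0$, and start an empty list
\WHILE{the list has fewer than $T$ points}
\STATE Add noise: $z=y+\zeta$ with $\zeta\sim\Lap(H(y)^{-1})$
\STATE Bet: query the oracle at $x=\beta\nabla\Phi(z)$ and receive $\hg$
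\STATE Set $a=\beta\hg$ and $v\leftarrow v+\|a\|^2$
\IF{$v\le1/4$}
\STATE Keep: append $x$ to the list and set $y=\big(1-\frac{2\|a\|^2}{\|z-a\|}\big)_+(z-a)$, with $y=0$ if $z=a$
\ELSE
\STATE Abort and restart: set $y=0$, $v=0$, $\beta\leftarrow\beta/2$
\ENDIF
\ENDWHILE
\STATE Return a uniformly random point $\hat x$ of the list
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:noise} and either \textup{(A)} or \textup{(B)}, and let $2\beta_0\sone\sqrt T\le1$.
Then Algorithm~\ref{alg} makes $T+O(\lambda)$ queries in expectation, and
\[
\KL(\Law(\hat x)\|\pi)=O\left(\lambda^2\left(\frac{R\sqrt{G^2+Ld+\sigma^2}}{\sqrt T}+\frac{\lambda^2LR^2}{T}+\frac{R}{\beta_0T}\right)\right).
\]
\end{theorem}

The stake $\beta_0$ needs no tuning to the target.
With exact gradients every $\beta_0$ is admissible, and an excessive value costs only through the logarithm $\lambda$.
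For instance, if $g_0\in\partial V(0)$ is nonzero, then $\beta_0=1/\|g_0\|$ makes the last term redundant, since $\|g_0\|\le G+LR$.
With noisy gradients, take $\beta_0=1/(2\bar\sigma\sqrt T)$ for a known $\bar\sigma\ge\sone$.
The last term is then redundant whenever $\bar\sigma=O(\Gamma)$.
In both cases we recover \eqref{eq:tuned} up to logarithms.

The bound holds for all valid pairs $(G,L)$ at once.
If $\nabla V$ is $\nu$-H\"older with constant $L_\nu$, then (A) holds with $(G,L)=(L_\nu\delta^\nu,L_\nu\delta^{\nu-1})$ for each $\delta>0$.
The choice $L_\nu\delta^{1+\nu}=d$ gives $\Gamma=O(L_\nu^{1/(1+\nu)}d^{\nu/(1+\nu)}+\sigma)$, although the algorithm knows neither $\nu$ nor $L_\nu$.
If $\nabla V$ grows polynomially, then (B) holds with $G$ polylogarithmic in $T$.
This includes $V(x)=x^4$, for which the Langevin algorithm with any fixed step size is transient~\citep{RT96}.

Some logarithmic loss is necessary, as it is in optimization~\citep{SM12,JO19a,CH24}.
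The usual two-point argument gives the following.

\begin{prop}\label{prop:lower}
Let $1\le k\le T$, $d=1$ and $\xi\sim\mathcal N(0,1)$.
For every sampler that makes at most $T$ queries in expectation, there is a target satisfying \textup{(A)} with $G=2$, $L=0$ and $R\le32e^{4k}\sqrt T$ on which
$\KL(\Law(\hat x)\|\pi)\ge\frac{\sqrt k}{25}\cdot\frac{R\Gamma}{\sqrt T}$.
\end{prop}

For $k\ge\ln T$ and $\beta_0=1/(2\sqrt T)$ these targets have $\lambda=O(k)$, so a factor of order $\sqrt\lambda$ cannot be removed.

\subsection{Proofs}

Theorem~\ref{thm:main} follows from a bound for one \emph{epoch}, that is, a run with a fixed stake $\beta\le\beta_0$.
Condition on everything that precedes the epoch.
It starts at $y_0=0$ and lasts until it aborts or has kept $n$ points, where $n\le T$ is the number still missing.
In the analysis we also allow epochs that abort earlier than Algorithm~\ref{alg} prescribes, by any rule based on what has been observed.

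Let $K_t$ be the event that rounds $1,\dots,t$ are all kept, and let $q_t=\PP(K_t)$, with $q_0=1$.
Let $\mu_t=\Law(x_t\mid K_t)$.
On $K_t$, let $y_t$ be the state after round $t$.
If the epoch aborts in round $j$, we freeze $y_t=z_j$ for all $t\ge j$.
Terms multiplied by a zero probability are read as zero.
Finally, put
\[
\rho=R(1+\ln2T)\le2\lambda R,\qquad b=\rho/\beta .
\]

\begin{theorem}\label{thm:epoch}
Assume \eqref{eq:noise} and $2\beta\sone\sqrt T\le1$; neither \textup{(A)} nor \textup{(B)} is needed.
Let $W=\max_{0\le t\le n}\E\Phi(y_t)$ and $D=12w+6b\ln(2eW/w)$.
Then
\[
\max\Big\{W,\ \sum_{t=1}^nq_t\KL(\mu_t\|\pi)\Big\}\ \le\ D\ \le\ B(\beta):=24w+12b\ln\Big(e+\frac{24b}{w}\Big).
\]
\end{theorem}

The proof follows two quantities: the gambler's expected potential, and the correlation of its state with a random comparator.
The comparator has law $\bar\pi$, which is $\pi$ conditioned on $\{\|u\|\le\rho\}$.
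By (F1), this ball has mass $m\ge1-\frac1{2T}$, so $\ln m\ge-1/T$.
For an integrable random vector $Y$, define
\[
\cC(Y)=\sup\big\{\E\la Y,U\ra:\ \text{couplings of $\Law(Y)$ with }U\sim\bar\pi\big\}\le\rho\,\E\|Y\| .
\]
We write $\cC(Y\mid K)$ when the law of $Y$ is conditioned on an event $K$.

\paragraph{The wealth.}
The noise raises the expected potential by about $d$, and the bet then changes it by at most about $-\la x,\hg\ra$.

\begin{lemma}\label{lem:wealth}
\textup{(i)} If $\zeta\sim\Lap(H(y)^{-1})$, then $\E\Phi(y+\zeta)\le\Phi(y)+d+w/T$.

\noindent\textup{(ii)} If $\|a\|\le1/2$ and $y'$ is obtained from $z$ and $a$ as in line 7, then
$\Phi(y')\le\Phi(z)-\la\nabla\Phi(z),a\ra+w\|a\|^2$.
\end{lemma}

\begin{proof}
The coefficients of the polynomial $t\mapsto\|y+tu\|^2$ are bounded in absolute value by those of $(\|y\|+t\|u\|)^2$.
The function $\cosh\sqrt{\cdot}$ is entire with nonnegative coefficients.
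Hence the Taylor coefficients of $t\mapsto\Phi(y+tu)$ are bounded in absolute value by those of $w\cosh(\|y\|+t\|u\|)$.
In particular, the $k$th is at most $\Phi(y)\|u\|^k/k!$.

(i) Let $s=\|y\|$ and $\eta=w\sinh(s)/s\ge2d$, so that $H(y)\succeq\eta I$.
We have $\E(2\tau)^k=2^kk!$ and $\E\|N\|^{2k}\le d^k(2k-1)!!$, so $\E\|\zeta\|^{2k}\le(2k)!\,(d/\eta)^k$.
The odd Taylor terms cancel by symmetry, and $\frac12\E\,\zeta^\top H(y)\zeta=d$.
Therefore
\[
\E\Phi(y+\zeta)-\Phi(y)-d\le\Phi(y)\sum_{k\ge2}\Big(\frac d\eta\Big)^k\le\frac{2d^2}{w}\cdot\frac{s^2\cosh s}{\sinh^2s}\le\frac{4d^2}{w}=\frac wT .
\]
The last inequality is $s^2\cosh s\le\cosh2s-1$, which holds coefficientwise because $2k(2k-1)\le4^k$.

(ii) Let $\alpha=\|a\|$.
We have $\Phi(z)\le e^\alpha\Phi(z-a)$, and $e^\alpha(e^\alpha-1-\alpha)\le\alpha^2$ for $\alpha\le1/2$.
So the Taylor terms of order at least two sum to at most $\alpha^2\Phi(z-a)$, which gives
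\[
(1-\alpha^2)\,\Phi(z-a)\le\Phi(z)-\la\nabla\Phi(z),a\ra .
\]
The derivative of $\ln(\cosh s-1)$ is at least one on $(0,\infty)$.
Hence
$\Phi(y')-w\le e^{-2\alpha^2}(\Phi(z-a)-w)\le(1-\alpha^2)(\Phi(z-a)-w)$.
Combining the two inequalities proves the claim.
\end{proof}

\paragraph{The entropy.}
The same $d$ reappears in the gain of correlation, together with the KL divergence.

\begin{lemma}\label{lem:entropy}
Let $\E\Phi(Y)<\infty$.
Let $Z=Y+\zeta$, where $\zeta\sim\Lap(H(Y)^{-1})$ given $Y$, and let $X=\beta\nabla\Phi(Z)$.
There is a function $U$ of $Z$, with law $\bar\pi$, that has the following property.
If $K$ is an event of probability $q=1-p$ and $\one_K\la\nabla V(X),U-X\ra$ is integrable, then, with $\mu_K=\Law(X\mid K)$,
\[
\frac{\E\la Z,U\ra-\cC(Y)}{\beta}\ \ge\ q\KL(\mu_K\|\pi)+qd+\E\one_K\la\nabla V(X),U-X\ra-\frac{3p}2-\frac1T-\frac{d^2}w .
\]
\end{lemma}

\begin{proof}
The law of $Z$ is a mixture of nondegenerate Gaussians, so it has a positive density $f$.
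Its second moment is finite by Lemma~\ref{lem:wealth}(i).
Take $\varphi$ from (F2) with $f'=\bar\pi$, and set $U=\nabla\varphi(Z)$.
Since $f>0$ and $\|U\|\le\rho$, the function $\varphi$ is finite and $\rho$-Lipschitz on $\R^d$.
The Fenchel--Young inequality gives $\cC(Y)\le\E\varphi(Y)+\E\varphi^*(U)$, and its equality case gives $\E\la Z,U\ra=\E\varphi(Z)+\E\varphi^*(U)$.
Thus
\begin{equation}\label{eq:dual}
\E\la Z,U\ra-\cC(Y)\ge\E\varphi(Z)-\E\varphi(Y).
\end{equation}

Fix $y$, let $A=H(y)^{-1}$, and let $\psi(t)=\E\varphi(y+\sqrt{2t}A^{1/2}N)$.
This function is continuous on $[0,\infty)$, smooth on $(0,\infty)$, and grows at most like $\sqrt t$.
By the heat equation, $\psi'(t)$ is the integral of the density of $\mathcal N(y,2tA)$ against the trace of $A$ times the distributional Hessian of $\varphi$.
Dropping the nonnegative singular part gives
$\psi'(t)\ge\E\tr\big(A\nabla^2\varphi(y+\sqrt{2t}A^{1/2}N)\big)$.
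Since $\tau$ is exponential, integration by parts gives $\E\psi(\tau)-\psi(0)=\E\psi'(\tau)$.
This identity is the reason for using Laplace noise.
Averaging over $Y$, and using that the trace is nonnegative, we get
\begin{equation}\label{eq:stein}
\E\varphi(Z)-\E\varphi(Y)\ge\E\,\one_K\tr\big(H(Y)^{-1}\nabla^2\varphi(Z)\big).
\end{equation}

Let $\mu$ be the density of $X$ and let $\ell=\ln\det H$.
By (F2) and a change of variables, almost surely
\[
\bar\pi(U)\det\nabla^2\varphi(Z)=f(Z)=\mu(X)\det(\beta H(Z)).
\]
A matrix $Q$ with positive eigenvalues satisfies $\tr Q\ge d+\ln\det Q$.
Hence, almost surely,
\[
\frac1\beta\tr\big(H(Y)^{-1}\nabla^2\varphi(Z)\big)\ge d+\ln\frac{\mu(X)}{\pi(X)}+V(U)-V(X)+\ln m+\ell(Z)-\ell(Y).
\]
We multiply by $\one_K$ and bound the terms from below.
Since $\mu\ge q\mu_K$ and $q\ln q\ge-p$,
\[
\E\one_K\ln\frac{\mu(X)}{\pi(X)}\ge q\KL(\mu_K\|\pi)-p .
\]
By convexity, $V(U)-V(X)\ge\la\nabla V(X),U-X\ra$.
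Next, with $s=\|y\|$,
\[
\ell(y)=d\ln w+\ln\cosh s+(d-1)\ln\frac{\sinh s}{s}.
\]
Both $\ln\cosh s$ and $\ln(\sinh(s)/s)$ are cumulant generating functions of symmetric variables in $[-1,1]$.
So $\ell$ is convex and $d$-Lipschitz.
It follows that $\ell(Z)-\ell(Y)\ge J:=\la\nabla\ell(Y),\zeta\ra$, where $\E J=0$ and $\E J^2\le2d^2/w$.
Therefore
\[
\E\one_KJ=-\E\one_{K^c}J\ge-\sqrt{2pd^2/w}\ge-\frac p2-\frac{d^2}w .
\]
These bounds, with \eqref{eq:dual}, \eqref{eq:stein} and $\ln m\ge-1/T$, prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
In every round that is played, $\|y_t\|\le\|z_t\|+1/2$.
So $W$ is finite by Lemma~\ref{lem:wealth}(i).

\emph{One round.}
Fix $t$ with $q_{t-1}>0$ and work conditionally on $K_{t-1}$.
Write $Y,Z,X,Y',K$ for $y_{t-1},z_t,x_t,y_t,K_t$, and let $q=1-p=q_t/q_{t-1}$.
Lemma~\ref{lem:wealth} gives
\begin{equation}\label{eq:wealth}
\E\Phi(Y')-\E\Phi(Y)\le d+\frac wT-\E\one_K\la\hg,X\ra+w\,\E\one_K\|a\|^2 .
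\end{equation}
Take $U$ from Lemma~\ref{lem:entropy}.
We have $\|U-X\|\le\beta(b+\Phi(Z))$, and $\|\hg\|\le1/(2\beta)$ on $K$.
Together with \eqref{eq:noise}, this gives the integrability that the lemma requires.

The decision to keep a point depends on $\xi$, so the kept gradients are biased.
Let $\hat p$ be the probability of $K^c$ given the past and $Z$.
Under that conditioning, $U-X$ is fixed and $\xi$ is centered.
By Cauchy--Schwarz and $\beta\sone\sqrt{\hat p}\le\frac14(\frac1T+\hat p)$,
\begin{equation}\label{eq:bias}
\big|\E\one_K\la\xi,U-X\ra\big|=\big|\E\one_{K^c}\la\xi,U-X\ra\big|
\le\frac14\E\Big[\Big(\frac1T+\one_{K^c}\Big)(b+\Phi(Z))\Big]=:\Delta .
\end{equation}

Stopping also distorts the comparator, since $\Law(U\mid K)$ need not be $\bar\pi$.
To repair it, toss an independent coin.
With probability $q$ let $U'=U$, and with probability $p$ let $U'$ be an independent draw from $\Law(U\mid K^c)$.
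Then
\[
\Law(U'\mid K)=q\Law(U\mid K)+p\Law(U\mid K^c)=\bar\pi .
\]
Hence $q\,\cC(Y'\mid K)\ge\E\one_K\la Y',U'\ra\ge\E\one_K\la Y',U\ra-2\rho p\,\E\|Y'\|$.
On $K$ we have $\|Y'-(Z-\beta\hg)\|\le2\|a\|^2$, so
\begin{equation}\label{eq:couple}
q\,\cC(Y'\mid K)\ge\E\la Z,U\ra-\beta\E\one_K\la\hg,U\ra-\rho\E\one_{K^c}\|Z\|-2\rho\E\one_K\|a\|^2-2\rho p\,\E\|Y'\| .
\end{equation}

Now combine Lemma~\ref{lem:entropy} with \eqref{eq:wealth}, \eqref{eq:bias} and \eqref{eq:couple}.
The inner products with $\hg$ cancel, and $d-qd=pd$.
Since $1\le d\le w/2$ and $d^2/w=w/(4T)$, we obtain
\begin{align}
q\KL(\mu_t\|\pi)+\E\Phi(Y')-\E\Phi(Y)
&\le\frac{q\,\cC(Y'\mid K)-\cC(Y)}\beta+b\,\E\one_{K^c}\|Z\|+2bp\,\E\|Y'\|\notag\\
&\quad+2w\Big(p+\frac1T\Big)+(w+2b)\,\E\one_K\|a\|^2+\Delta .\label{eq:round}
\end{align}

\emph{Summation.}
Multiply \eqref{eq:round} by $q_{t-1}$ and sum over $t\le j$, for any $j\le n$.
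Expectations are now unconditional within the epoch.
Let $\Lambda=\ln(2W/w)$.
Since $e^{\|y\|}\le2\Phi(y)/w$, Jensen's inequality gives $\E\|y_j\|\le\Lambda$ and $\E[\|y_t\|\mid K_{t-1}]\le\Lambda+\ln(1/q_{t-1})$.
We bound the six terms on the right of \eqref{eq:round} as follows.
\begin{itemize}
\item The first telescopes to $q_j\,\cC(y_j\mid K_j)/\beta\le b\,\E\one_{K_j}\|y_j\|$.
The second sums to $b\,\E\one_{K_j^c}\|y_j\|$.
Together they are at most $b\Lambda$.
\item The third sums to at most
$2b\sum_t(q_{t-1}-q_t)(\Lambda+\ln\frac1{q_{t-1}})\le2b\int_0^1(\Lambda+\ln\frac1u)\,du=2b(\Lambda+1)$.
\item The fourth sums to at most $4w$.
The fifth sums to at most $(w+2b)/4$, because the kept rounds satisfy $\sum\|a\|^2\le1/4$.
\item By Lemma~\ref{lem:wealth}(i), the sixth sums to at most
$\frac14(b+W+d+\frac wT)+\frac14(b+W)\le\frac12(b+W+w)$.
\end{itemize}
As $\Phi(y_0)=w$, we conclude that for all $j\le n$,
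\[
\sum_{t\le j}q_t\KL(\mu_t\|\pi)+\E\Phi(y_j)\le6w+3b(\Lambda+1)+\frac W2=\frac{D+W}2 .
\]
Taking the $j$ that attains $W$ gives $W\le D$, and then $j=n$ bounds the sum by $D$.
Finally, $\ln(eu)\le u$ with $u=W/(12b)$ gives $D\le12w+6b\ln(24b/w)+W/2$.
Since $W\le D$, this implies $D\le B(\beta)$.
\end{proof}

\paragraph{The restarts.}
It remains to show that the stake is not halved too often.
This is where the regularity of $V$ enters.

\begin{lemma}\label{lem:grad}
Under \textup{(A)} or \textup{(B)}, we have $d\le3R\Gamma$, and $\|\nabla V\|\le G+2Lr$ on $\{\|x\|\le r\}$.
Moreover, every density $\mu$ supported in this ball satisfies
\begin{equation}\label{eq:grad}
\E_\mu\|\nabla V\|^2\le6\big(G^2+Ld+L\KL(\mu\|\pi)\big).
\end{equation}
\end{lemma}

\begin{proof}
Assume (A).
Integration by parts gives $\E_\pi\nabla V=0$ and $\E_\pi\la\nabla V(U),U\ra=d$.
The first identity shows that every subgradient at $x$ has norm at most $G+L(\|x\|+R)$.

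For \eqref{eq:grad}, we may assume that $\theta=d+\KL(\mu\|\pi)$ is finite.
Put $\bar L=L+G^2/\theta$.
By (A),
\[
V(x-u)\le V(x)-\la\nabla V(x),u\ra+G\|u\|+\tfrac L2\|u\|^2
\le V(x)-\la\nabla V(x),u\ra+\tfrac\theta2+\tfrac{\bar L}2\|u\|^2 .
\]
Since $\int e^{-V(x-u)}dx=1$, this gives $\E_\pi e^{\la\nabla V,u\ra}\le e^{\theta/2+\bar L\|u\|^2/2}$.
Averaging over $u\sim\mathcal N(0,I/(2\bar L))$ yields $\E_\pi e^{\|\nabla V\|^2/(4\bar L)}\le e^{\theta/2}2^{d/2}$.
The inequality $\E_\mu F\le\KL(\mu\|\pi)+\ln\E_\pi e^F$ then gives $\E_\mu\|\nabla V\|^2\le6\bar L\theta$.
This is \eqref{eq:grad}, with no restriction on the support.
Taking $\mu=\pi$, the second identity and Cauchy--Schwarz give $d\le\sqrt6R\Gamma$.

Under (B), only the first claim needs proof.
Let $\chi(u)=\min\{1,(2-\|u\|/(3R))_+\}$, which vanishes for $\|u\|\ge6R$.
Integration by parts and $\pi(\|u\|>3R)\le1/9$ give
\[
GR\ge\E_\pi\,\chi(U)\la\nabla V(U),U\ra=\E_\pi\big[d\chi(U)+\la\nabla\chi(U),U\ra\big]\ge\tfrac89d-\tfrac29\ge\tfrac23d.\qedhere
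\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta_*=10^{-4}/(\Gamma\sqrt T+Lr)$.
We first show that an epoch with $\beta\le\beta_*$ aborts with conditional probability at most $1/8$.
It suffices to prove this for the modified epoch that also aborts as soon as $\|x_t\|>r$.
Theorem~\ref{thm:epoch} applies to that epoch; let $W$ and $D$ refer to it.

Its kept points have norm at most $r$.
Summing \eqref{eq:wealth} and using Lemma~\ref{lem:grad} gives the crude bound
\[
W\le3w+Td+Tr(G+2Lr+\sigma)\le3w+Td+4c_0^2\lambda^4TM .
\]
Hence $\ln(2eW/w)=O(\lambda\ln c_0)$.
Also $w\le6R\Gamma\sqrt T$, so $\beta w\le6R$.
It follows that
\[
\beta D=12\beta w+6\rho\ln(2eW/w)=O(\lambda^2R\ln c_0),
\]
with an implied constant that does not depend on $c_0$.
Fix $c_0$ so large that $\beta D\le r/16$.

If the modified epoch aborts with $\|x_t\|>r$, then $\Phi(y_n)>r/\beta$.
By Markov's inequality, this has probability at most $\beta W/r\le1/16$.
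If it aborts in a round $j$ with $\|x_j\|\le r$, then
\[
\frac1{2\beta}<\Big(\sum_{t\le j}\|\hg_t\|^2\Big)^{1/2}
\le\Big(\sum_{t\le j}\|\xi_t\|^2\Big)^{1/2}+\Big(\sum_{t\le n}\one_{K_t}\|\nabla V(x_t)\|^2\Big)^{1/2}+G+2Lr .
\]
By Markov's inequality, \eqref{eq:grad} and Theorem~\ref{thm:epoch}, this has probability at most
\[
2\beta\Big(\sigma\sqrt T+\sqrt{6T\Gamma^2+6LD}+G+2Lr\Big)\le10\beta\Gamma\sqrt T+2\sqrt{\beta Lr}+4\beta Lr\le\frac1{16}.
\]
This proves the claim.

Let $\beta_k=2^{-k}\beta_0$, and let $k_*$ be the least $k\ge0$ with $\beta_k\le\beta_*$.
Then $1/\beta_{k_*}\le2/\beta_*+1/\beta_0$.
Also $k_*=O(\lambda)$, because $\beta_0/\beta_*=O(\lambda^2\beta_0M/R)$.
Epoch $k_*+j$ is started with probability at most $8^{-j}$, and each abort wastes one query.
So the algorithm stops almost surely, after $T+O(\lambda)$ queries in expectation.

The law of $\hat x$ is a mixture of the laws $\mu_t$ with weights $q_t/T$, taken over all epochs and over the histories that precede them.
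By convexity of the KL divergence and Theorem~\ref{thm:epoch}, now applied to the unmodified epochs,
\[
T\KL(\Law(\hat x)\|\pi)\le\sum_{k<k_*}B(\beta_k)+\sum_{j\ge0}8^{-j}B(\beta_{k_*+j})\le24wk_*+3B(\beta_{k_*}).
\]
For the first sum we used that $B(\beta)-24w$ at least doubles when $\beta$ is halved.
For the second we used $B(\beta/2)\le4B(\beta)$.
Finally, $w\le6R\Gamma\sqrt T$ and
\[
\frac{\rho}{\beta_{k_*}}=O\Big(\lambda\Big(R\Gamma\sqrt T+\lambda^2LR^2+\frac R{\beta_0}\Big)\Big).
\]
In particular, the logarithm in $B(\beta_{k_*})$ is $O(\lambda)$.
Dividing by $T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\gamma=\sqrt{k/T}\le1$ and $u=16e^{4k}/\gamma$.
Consider the targets $\pi_\theta\propto e^{-\gamma|x-\theta|}$ for $\theta\in\{0,u\}$.
Here $\Gamma=\sqrt5$ and $R^2=\theta^2+2/\gamma^2\le4u^2$.
So $R\Gamma/\sqrt T$ equals $\sqrt{10/k}$ for $\theta=0$, and is at most $5\gamma u/\sqrt k$ for $\theta=u$.

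Let $\PP_\theta$ be the law of the whole run.
The two gradients differ by at most $2\gamma$, so the chain rule gives $\KL(\PP_u\|\PP_0)\le2\gamma^2T=2k$.
Each target puts mass at most $e^{-\gamma u/2}$ on the far side of $u/2$.
We use the data-processing bound $\KL(P\|Q)\ge P(S)\ln\frac1{Q(S)}-\ln2$.

If $\PP_u(\hat x>u/2)\le1/2$, the error on $\pi_u$ is at least $\gamma u/4-\ln2\ge\gamma u/5$.
Otherwise $\PP_0(\hat x>u/2)\ge e^{-4k}/4$, and the error on $\pi_0$ is at least $\gamma ue^{-4k}/8-\ln2\ge1$.
Either case gives the claim.
\end{proof}

\section{Future Work}
\label{sec:future}

Several questions remain.
First, the leading term of Theorem~\ref{thm:main} loses a factor $\lambda^2$, while Proposition~\ref{prop:lower} forces only $\sqrt\lambda$.
Second, our benchmark is the tuned guarantee for convex potentials from a point start.
We do not obtain the faster tuned rates that are available under strong convexity or from a warm start.
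Finally, one stake per coordinate might compete with the best diagonal preconditioner, but this would require a version of Theorem~\ref{thm:epoch} in which coordinates restart separately.

\end{document}
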